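\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\done}{\hfill$\square$}
\newcommand{\I}{\mathcal I}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\newcommand{\MUX}{\mathrm{MUX}}
\newcommand{\TOF}{\mathrm{TOF}}

\begin{document}
\title{Approximating Minimal Observability in Boolean Control Networks:\\ A Trichotomy for Finite Gate Libraries with Signed Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well one can approximate the smallest set of state-variables whose measurement makes an $n$-variable Boolean control network observable under every control sequence. The update functions come from a fixed finite library of gates, whose arguments may be negated, repeated or set to constants. There are exactly three cases. If all gates are nested canalizing, the linear-time algorithm of Weiss and Margaliot is within a constant factor of the optimum, the constant depending on the library. If some gate specializes to majority, the multiplexer or the Toffoli function, it is PSPACE-hard to tell whether $17$ sensors suffice or $n/13$ are needed. For every other library, the ratio $\ln n+O(1)$ is attainable in polynomial time and $(1-\varepsilon)\ln n$ is NP-hard. We also show that on canalizing networks of in-degree at most $K$ the Weiss--Margaliot algorithm has ratio $2^{(1+o(1))K}$, and that no polynomial-time algorithm has a better exponent unless P${}={}$PSPACE.
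\end{abstract}

\section{Introduction}

In a Boolean network (BN), finitely many binary state-variables (SVs) are updated simultaneously by logical rules. Adding binary inputs gives a Boolean control network (BCN). Such models are common in the study of gene regulation, where the rules are often canalizing or nested canalizing~\cite{kauffman}. Since every measured SV has a cost, one would like to find a smallest set of SVs whose time series determines the whole state. This is the \emph{minimal observability problem}.

Even testing observability is NP-hard~\cite{laschov}. Weiss and Margaliot solved the minimal observability problem for conjunctive networks by a linear-time algorithm on the dependency graph~\cite{wm17}. They then showed that the same algorithm makes any BCN observable and comes with an efficient observer~\cite{wm18}. Zhu et al.~\cite{zhu} developed the underlying graph condition into a theory of structural observability. For a general BCN the algorithm may select too many sensors, and~\cite{wm18} gives no bound on the excess. Two questions remain. For which update rules is the algorithm close to optimal? When it is not, can another efficient algorithm do better?

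Two lines of earlier work bear on these questions. For linear systems over the reals, Olshevsky~\cite{olshevsky} showed that the best approximation ratio for the dual controllability problem is of order $\log n$, unless P${}={}$NP. For BNs, Sun, Ching and Akutsu~\cite{sun} used entropy to bound the number of sensors from below when all rules are AND/OR functions, or nested canalizing functions, of $K$ literals. They study extremal values over a class of networks, whereas an approximation guarantee must compare with the optimum of each network.

Here we answer both questions for every finite library of gates, with the convention that the arguments of a gate may be negated, repeated or fixed. The best polynomial-time ratio is a constant, $(1+o(1))\ln n$, or of order $n$, unless P${}={}$NP. The constant case consists precisely of the nested canalizing libraries, and there the algorithm of~\cite{wm18} already has a constant ratio. Thus, whenever any efficient algorithm has a constant ratio on a library, so does this one, although it reads only the dependency graph.

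The classification is in the spirit of those for constraint satisfaction problems~\cite{kstw}. It rests on a property of Boolean functions proved below: every balanced function that is not affine specializes to one of three functions of three variables. Without these three, every nonlinear rule loses information, and the entropy argument of~\cite{sun} charges the loss to the sensors. With any one of them, the network can carry out a long reversible computation while needing only a bounded number of sensors.

Section~\ref{sec:pre} collects the definitions and known results that we use. Section~\ref{sec:main} states and proves the theorems.

\section{Preliminaries}\label{sec:pre}

\subsection{Boolean Control Networks and Observability}

Write $S:=\{0,1\}$ and $[i,j]:=\{i,\dots,j\}$. We consider BCNs
\begin{equation}\label{eq:bcn}
X_i(k+1)=f_i(X(k),U(k)),\qquad i\in[1,n],
\end{equation}
with $X(k)\in S^n$ and $U(k)\in S^p$. A BN is the case $p=0$. A set of sensors $\I\subseteq[1,n]$ gives the output $X_\I(k):=(X_i(k))_{i\in\I}$. We use the notion of observability in~\cite{fv,wm18}.

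\begin{definition}
The set $\I$ makes~\eqref{eq:bcn} \emph{observable} if there is an $N$ such that, under every control sequence, distinct initial states give distinct output sequences on $[0,N]$.
\end{definition}

\begin{problem}\label{prob}
Given~\eqref{eq:bcn}, with no sensors installed, find a smallest $\I$ that makes it observable.
\end{problem}

We denote the smallest size by $\opt$. Note that $\opt\geq1$. An algorithm has \emph{ratio} $\rho$ if it always returns a set of at most $\rho\cdot\opt$ sensors that makes the BCN observable.

\subsection{Dependency Graph and Output Selection}

The dependency graph has an arc from an SV or input to $X_j$ whenever $f_j$ really depends on it. We say that $X_i$ \emph{points to} $X_j$, written $X_i\mapsto X_j$, if $i\ne j$ and $X_i$ is the only in-neighbor of $X_j$. The output selection algorithm of~\cite{wm17,wm18} can be stated as follows.

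\smallskip
\noindent{\bf Algorithm 1} (Weiss and Margaliot). Select every SV that points to no SV. In addition, select one SV from every cycle $X_{i_1}\mapsto X_{i_2}\mapsto\dots\mapsto X_{i_1}$ in which no SV points outside the cycle.
\smallskip

From any SV, a selected SV can be reached along pointers, and each pointer copies or negates a bit. Hence the selected set makes the BCN observable~\cite{wm18}.

\subsection{Gate Libraries}

A \emph{literal} is a variable or its negation. A \emph{minor} of a Boolean function is obtained by replacing each argument by a literal or a constant, with repetitions allowed. A minor of a minor is a minor.

\begin{definition}
A \emph{library} is a finite set $\Gamma$ of Boolean functions, called gates, at least one of which depends on two or more variables. A \emph{$\Gamma$-BCN} is a BCN in which every update function is a minor of a gate in $\Gamma$.
\end{definition}

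Each SV thus applies a single gate in one time step.

Let $\mu(g)$ be the fraction of assignments on which $g=1$. The function $g$ is \emph{balanced} if $\mu(g)=1/2$, and \emph{affine} if it is a sum modulo $2$ of variables and a constant. It is \emph{canalizing} if it is constant or if setting some literal to $1$ makes it constant. It is \emph{nested canalizing} if it is constant or has the form $\ell\wedge g'$ or $\ell\vee g'$, where $\ell$ is a literal and $g'$ is a nested canalizing function of the other variables. Equivalently, $g$ is computed by a decision list that tests literals, so this last class is closed under minors.

Three non-canalizing functions play a special role:
\begin{align*}
\MAJ(x,y,z)&:=(x\wedge y)\vee(x\wedge z)\vee(y\wedge z),\\
\MUX(x,y,z)&:=(\bar x\wedge y)\vee(x\wedge z),\\
\TOF(x,y,z)&:=x\oplus(y\wedge z).
\end{align*}
We call a function \emph{tame} if none of them is a minor of it. The complement of each of the three is obtained by negating arguments. Hence complements of tame functions are tame.

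\subsection{Tools from Complexity Theory}

\begin{fact}[{\cite[Cor.~1.5]{ds}}]\label{fact:sc}
For every $\alpha>0$, it is NP-hard to approximate set cover within $(1-\alpha)\ln N$, where $N$ is the size of the instance.
\end{fact}

Formulas below use NOT and binary AND and OR.

\begin{fact}[\cite{barrington}]\label{fact:bar}
A formula $\varphi(z_1,\dots,z_s)$ of depth $d$ can be converted, in time polynomial in $s$ and $4^d$, into a list of at most $4^d$ instructions. Each instruction reads one $z_i$ and, according to its value, applies one of two permutations of five objects. The product is the identity if $\varphi=0$, and a fixed $5$-cycle if $\varphi=1$.
\end{fact}

Call a map $F:S^r\to S^r$ with $F(0)=0$ \emph{mortal} if every orbit reaches $0$. If $F$ is mortal then $F^{2^r}\equiv0$. Otherwise $F$ has a periodic orbit avoiding $0$.

\begin{fact}\label{fact:mortal}
Deciding mortality is PSPACE-hard, even when $F$ is given by formulas of depth $O(\log r)$.
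\end{fact}

{\sl Proof.} This is a standard clock construction. Fix a deterministic polynomial-space machine and an input. A word $y\in S^r$ holds a flag bit, a configuration stored cell by cell, and a binary counter whose range exceeds the running time. Put $F(y)=0$ if the flag is $0$ or some cell shows the accepting state. Otherwise keep the flag and proceed as follows. If the counter is maximal, reset it and restore the initial configuration. If not, increment it and apply the local transition rule to each cell, with the rule extended arbitrarily to illegal patterns and with rejecting configurations left fixed. These operations have logarithmic depth. Every orbit reaches $0$ or is reset, so $F$ is mortal iff the machine accepts. \done

\section{Main Results}\label{sec:main}

\subsection{The Trichotomy}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a library whose gates have at most $K$ arguments. Exactly one of the following cases holds, with the stated consequences for Problem~\ref{prob} on $\Gamma$-BCNs.
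\begin{enumerate}
\item[(A)] \emph{All gates are nested canalizing.} Then Algorithm~1 has ratio $5K^22^K$, and every constant ratio below $2$ is PSPACE-hard.
\item[(B)] \emph{All gates are tame, but not all are nested canalizing.} Then a polynomial-time algorithm has ratio $\ln n+K4^K+1$, and the ratio $(1-\varepsilon)\ln n$ is NP-hard for every $\varepsilon>0$.
\item[(C)] \emph{Some gate is not tame.} Then it is PSPACE-hard to distinguish $\opt\leq17$ from $\opt\geq n/13$.
\end{enumerate}
In cases (A) and (B) the selected sensors admit a polynomial-time observer. All the hardness statements hold for networks without inputs.
\end{theorem}

In case (C), every ratio below $n/221$ is therefore PSPACE-hard, while measuring all SVs has ratio $n$.

\begin{corollary}
Assume P${}\ne{}$NP. For a library $\Gamma$, the following are equivalent: some polynomial-time algorithm has a constant ratio on $\Gamma$-BCNs; Algorithm~1 has a constant ratio on $\Gamma$-BCNs; all gates of $\Gamma$ are nested canalizing.
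\end{corollary}

The second theorem extends the guarantee in (A) to all canalizing rules, and shows that exponential dependence on $K$ cannot be avoided.

\begin{theorem}\label{thm:can}
Consider BCNs whose update functions are canalizing and depend on at most $K\geq2$ variables, inputs included.
\begin{enumerate}
\item[(a)] Algorithm~1 has ratio $5K^22^K$.
\item[(b)] There is an absolute constant $C$ such that, for each sufficiently large fixed $K$, the ratio $2^{K-CK/\log K}$ is PSPACE-hard.
\item[(c)] For each fixed $K\geq3$, the ratio $\Phi_{K-2}$ is PSPACE-hard even for nested canalizing update functions. Here $\Phi_1=\Phi_2=1,\Phi_3=2,\dots$ are the Fibonacci numbers.
\end{enumerate}
\end{theorem}

We establish six propositions and then deduce both theorems in Section~\ref{ssec:proofs}.

\subsection{The Structure of Tame Functions}

\begin{proposition}\label{prop:tame}
Let $g$ be tame.
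\begin{enumerate}
\item[(a)] If $g$ is balanced, then it is affine.
\item[(b)] If $x\oplus y$ is not a minor of $g$, then $g$ is nested canalizing.
\end{enumerate}
\end{proposition}

Related characterizations are known for other kinds of restriction, namely fixing variables~\cite{lozin} and passing to affine subspaces~\cite{mizell}. Our proof uses two claims.

For $x\in S^n$ and $I\subseteq[1,n]$, let $x^I$ be $x$ with the coordinates in $I$ flipped. A \emph{square} with base point $x$ is a set $\{x,x^I,x^J,x^{I\cup J}\}$, where $I,J$ are disjoint and nonempty. Two squares, possibly equal, are \emph{parallel} if they have the same $I,J$ and have base points that agree on $I\cup J$.

\begin{claim}\label{cl:sq}
Let $P,Z\subseteq S^n$ be nonempty sets, each with fewer than $2^{n-1}$ points. There are two parallel squares such that the first contains exactly one point of $P$ and the second exactly one point of $Z$.
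\end{claim}

{\sl Proof.} We use induction on $n$. The hypothesis forces $n\geq2$, and for $n=2$ both sets are singletons. Let $n\geq3$.

Call $j$ \emph{good} for $P$ if one of the facets $x_j=0$, $x_j=1$ contains at least one and fewer than $2^{n-2}$ points of $P$, and likewise for $Z$. If some $j$ is good for both sets, apply the induction hypothesis to the two corresponding facets, each identified with $S^{n-1}$. The resulting squares are parallel in $S^n$.

Suppose that no coordinate is good for both. Since $n\geq3$, we may assume by symmetry that $1$ and $2$ are not good for $P$. If $j$ is not good for $P$, then $x_j$ is constant on $P$ and $|P|\geq2^{n-2}$. Thus $P=\{x:x_1=a,\ x_2=b\}$ for some $a,b$. Every $j\geq3$ is then good for $P$, hence not for $Z$, so $x_3,\dots,x_n$ are constant on $Z$.

If $n\geq4$, take any $z\in Z$ and put $I=\{1,3\}$, $J=\{2,4\}$. If $n=3$, then $Z$ is a proper nonempty subset of a facet on which $x_3$ is constant. After possibly exchanging coordinates $1$ and $2$, there is $z\in Z$ with $z^{\{1\}}\notin Z$, and we put $I=\{1\}$, $J=\{2,3\}$. In both cases the square with base point $z$ meets $Z$ only in $z$. It meets $P$ exactly once, since $(x_1,x_2)$ takes each value once on it. \done

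\begin{claim}\label{cl:half}
Let $g$ be tame, and let $g_0,g_1$ be the two functions obtained by fixing one variable $x_i$, in either order. If $\mu(g_0)<1/2<\mu(g_1)$, then $g_0\equiv0$ or $g_1\equiv1$.
\end{claim}

{\sl Proof.} Otherwise apply Claim~\ref{cl:sq} to $P=g_0^{-1}(1)$ and $Z=g_1^{-1}(0)$. Let variables $y$ and $z$ flip $I$ and $J$. Let $x$ flip $x_i$ together with the coordinates on which the two base points differ. These three sets of coordinates are disjoint, so we obtain a minor $g'(x,y,z)$. It has exactly one $1$ when $x=0$ and exactly one $0$ when $x=1$. After negating variables, $g'(0,y,z)=y\wedge z$. If the zero of $g'(1,y,z)$ is at $00$, then $g'=\MAJ$. If it is at $11$, then $g'=\TOF$. If it is at $10$ or $01$, then $g'$ is $\MUX(y,x,z)$ or $\MUX(z,x,y)$. Each case contradicts tameness. \done

{\sl Proof of Prop.~\ref{prop:tame}.} (a) We use induction on the number of variables. Balanced functions of at most two variables are affine. Suppose that $g$ has at least three variables and is not a literal. The two functions obtained by fixing a variable have means that sum to $1$. If they were unbalanced, Claim~\ref{cl:half} would make both constant, and $g$ would be a literal. So $g$ is balanced, and by induction affine, on every facet. Every two-dimensional face lies in a facet. Hence all second-order differences of $g$ vanish modulo $2$, and $g$ is affine.

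(b) Suppose that $g$ strictly increases in $x_i$ at one assignment of the other variables and strictly decreases at another. Letting a single variable $y$ switch between these assignments gives the minor $x_i\oplus y$. So, after negating variables, we may assume that $g$ is monotone increasing.

We show by induction that a nonconstant, increasing, tame $g$ with $\mu(g)\leq1/2$ satisfies $g\leq x_j$ for some $j$. Fix a variable $x_i$ on which $g$ depends, obtaining $g_0\leq g_1$ with $\mu(g_0)<1/2$ and $\mu(g_1)>0$. If $\mu(g_1)\leq1/2$, induction gives $g\leq g_1\leq x_j$. Otherwise Claim~\ref{cl:half} gives $g_0\equiv0$ or $g_1\equiv1$. The latter also forces $g_0\equiv0$, since $\mu(g)\leq1/2$. Thus $g\leq x_i$.

If $\mu(g)\geq1/2$, apply this to $\overline{g(\bar x)}$. We conclude that a nonconstant $g$ equals $x_j\wedge g'$ or $x_j\vee g'$, where $g'$ is obtained by fixing $x_j$. Induction on the number of variables completes the proof. \done

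\subsection{Output Selection in Canalizing Networks}

Let $\I$ be an optimal set of sensors and $m=\opt$. Two distinct states with the same output cannot have the same successor under any input value. Hence, for independent random vectors $X$ and $U$, Shannon entropy in bits satisfies
\begin{equation}\label{eq:ent}
H(X)\leq m+H(f(X,U)\mid U).
\end{equation}
For uniform $X$ and no inputs, this is the inequality used in~\cite{sun}. We always take $U$ uniform, and write $h$ for the binary entropy function.

\begin{proposition}\label{prop:upper}
If all update functions are canalizing and depend on at most $K\geq2$ variables, Algorithm~1 selects at most $5K^22^Km$ SVs.
\end{proposition}

{\sl Proof.} Complementing an $f_j$ does not affect~\eqref{eq:ent}. In the entropy estimates we may therefore assume that each nonconstant $f_j$ satisfies $f_j\geq\ell_j$ for a chosen literal $\ell_j$. For each SV $X_i$, form the group of those $f_j$ whose chosen literal is $X_i$ or $\bar X_i$. Call $f_j$ \emph{solitary} if it is the only member of such a group. Let $b$ be the number of non-solitary update functions.

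{\sl Step 1: $b\leq10m$.} Take $X$ uniform. A function in no group is constant or has an input as its chosen literal, so $H(f_j\mid U)\leq1/2$. A group of size $d\geq3$ has joint entropy at most
\[
H(X_i)+\sum_j H(f_j\mid X_i)\leq1+d/2\leq0.9d.
\]
In a group of size $2$, either the value $11$ has probability at least $1/2$ (equal literals), or $00$ never occurs (opposite literals). Its entropy is thus at most $1+\frac12\log_23<1.8$. Now~\eqref{eq:ent} gives $n\leq m+(n-b)+0.9b$.

{\sl Step 2: at most $2K2^Km$ solitary functions are not literals.} Put $q=(K+1)/(2K)$. Choose the SVs independently, making the chosen literal of each solitary function true with probability $q$, and leaving the other $b$ SVs uniform. Then $H(X)=(n-b)h(q)+b$, and~\eqref{eq:ent} yields
\[
\sum_{f_j\text{ solitary}}\bigl(h(q)-h(\Pr[f_j=1])\bigr)\leq m.
\]
A literal contributes $0$. For any other solitary function there is an assignment of its arguments with $\ell_j=0$ and $f_j=1$. Hence
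\[
\Pr[f_j=1]-q\geq(1-q)^K\geq2^{-K-2}.
\]
Since $h$ is concave and $-h'(q)=\log_2\frac{K+1}{K-1}\geq2/K$, this function contributes at least $1/(2K2^K)$.

{\sl Step 3: counting the selected SVs.} Let $R$ be the set of SVs whose update function is not a solitary literal. We have shown that $|R|\leq(10+2K2^K)m$. The $n-|R|$ solitary literals have distinct arguments, so exactly $|R|$ SVs are not the argument of a solitary literal.

Call a cycle of the dependency graph, possibly a self-loop, \emph{closed} if its nodes have in-degree one and none points outside it. Closed cycles are disjoint. An SV that is the argument of a literal update function but points to no SV forms a closed self-loop. Thus Algorithm~1 selects at most $|R|$ SVs plus one for each closed cycle.

A closed cycle must contain a sensor of $\I$ or have an outgoing arc, as otherwise its state never affects the output. An outgoing arc ends at a node of in-degree at least two, and that node is in $R$. So there are at most $m+K|R|$ closed cycles. The total is at most
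\[
\bigl(1+(K+1)(10+2K2^K)\bigr)m\leq5K^22^Km.
\]
This proves the proposition. \done

\subsection{Output Selection and Observer Design in Tame Networks}

Let $Q$ be the set of indices of the non-affine update functions, and $T$ the set of indices of the SVs on which they depend. Over $\mathbb F_2$ the dynamics can be written as
\begin{equation}\label{eq:inj}
X(k+1)=AX(k)+\psi(X_T(k),U(k)),
\end{equation}
where the rows of $A$ indexed by $Q$ are zero. Let $V(\I)$ be the span of the rows $e_i'A^k$ with $i\in\I$ and $k\in[0,n-1]$. The following algorithm first measures $T$ and then applies the greedy rule of~\cite{olshevsky}.

\smallskip
\noindent{\bf Algorithm 2.} Start with $\I=T$. While $\dim V(\I)<n$, add an index that increases $\dim V(\I)$ the most.
\smallskip

\begin{proposition}\label{prop:greedy}
If all update functions are tame and depend on at most $K$ variables, Algorithm~2 has ratio $\ln n+K4^K+1$. For fixed $K$, it runs in polynomial time, and $X(0)$ can be computed in polynomial time from the inputs and outputs on $[0,n-1]$.
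\end{proposition}

{\sl Proof.} By Prop.~\ref{prop:tame}(a), each $f_j$ with $j\in Q$ is unbalanced. Thus $|\mu(f_j)-1/2|\geq2^{-K}$ and $h(\mu(f_j))\leq1-4^{-K}$. Taking $X$ uniform in~\eqref{eq:ent} gives $|Q|\leq4^Km$, so $|T|\leq K4^Km$.

If $\I\supseteq T$, the last term of~\eqref{eq:inj} is known from the inputs and outputs. Under any control sequence, two initial states with difference $\xi$ therefore give equal outputs at all times iff $e_i'A^k\xi=0$ for all $i\in\I$ and $k\geq0$. So $\I$ makes the BCN observable iff $\dim V(\I)=n$. In that case $X(0)$ is found by subtracting the known terms from the first $n$ outputs and solving a linear system.

At any stage, adding the $m$ optimal sensors would raise the dimension to $n$. Since $V(\I\cup\I')=V(\I)+V(\I')$, one of them removes at least a fraction $1/m$ of $n-\dim V(\I)$. After $j$ greedy steps this deficit is at most $ne^{-j/m}$. Hence there are at most $m\ln n+1$ steps. \done

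\begin{proposition}\label{prop:log}
For every $\varepsilon>0$, the ratio $(1-\varepsilon)\ln n$ is NP-hard for BNs in which every update function is a sum modulo $2$ of at most two SVs.
\end{proposition}

{\sl Proof.} As in~\cite{olshevsky}, elements to be covered become modes of a linear system. Here we must also keep the in-degree at two and the size nearly linear.

Take a set cover instance of size $N$, with sets $B_1,\dots,B_q$ and optimum $\tau$. To the elements $e$ assign distinct irreducible polynomials $\pi_e\ne z$ in $\mathbb F_2[z]$, of degrees $d_e=O(\log N)$. They can be found by enumeration. For each $e$, use $d_e$ SVs to store the coefficients of an element $\xi_e$ of the field $\mathbb F_2[z]/(\pi_e)$, with
\[
\xi_e(k+1)=z\,\xi_e(k).
\]
Each new coefficient is a sum of at most two old ones. Let $\beta$ denote the constant coefficient. Add a line of SVs $w_0,\dots,w_L$ with $w_0(k+1)=0$ and
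\[
w_j(k+1)=w_{j-1}(k)+\sum_e t_{j,e}\,\beta(\xi_e(k)),
\]
where for each $j$ at most one of the bits $t_{j,e}$ is $1$. Define field elements by $a_{0,e}=0$ and $a_{j,e}=z^{-1}(a_{j-1,e}+t_{j,e})$. Then the quantities
\[
\tilde w_j:=w_j+\sum_e\beta(a_{j,e}\xi_e)
\]
satisfy $\tilde w_0(k+1)=0$ and $\tilde w_j(k+1)=\tilde w_{j-1}(k)$. Put $E_j:=\{e:a_{j,e}\ne0\}$.

A stage with $t_{j,e}=0$ does not change whether $e$ belongs to this set. A single stage with $t_{j,e}=1$ inserts an absent $e$. A present $e$ can be removed in $d=d_e$ stages, because
\[
a_{j+d,e}=z^{-d}\Bigl(a_{j,e}+\sum_{i=1}^{d}t_{j+i,e}z^{i-1}\Bigr).
\]
For each $B_i$ in turn, insert its elements and then remove them. Every $E_j$ is then contained in some $B_i$, every $B_i$ equals some $E_j$, and $E_L=\emptyset$. The BN has $n=O(N\log N)$ SVs.

Given a cover, measure $w_L$ and, for each of its sets $B_i$, a $w_j$ with $E_j=B_i$. Consider a trajectory with zero output. The sensor $w_L=\tilde w_L$ shows that $\tilde w(0)=0$. Each other sensor then gives $\sum_e\beta(a_{j,e}P(z)\xi_e(0))=0$ for every polynomial $P$. By the Chinese remainder theorem, $a_{j,e}\xi_e(0)=0$ for every $e$. As the sets cover, the initial state is zero. By linearity, $\opt\leq\tau+1$.

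Conversely, start with $\tilde w=0$ and with only $\xi_e$ nonzero. This trajectory vanishes outside the SVs of $\xi_e$ and the $w_j$ with $e\in E_j$, so one of these must be measured. Replace a sensor in $\xi_e$ by a set containing $e$, and a sensor at $w_j$ by a set containing $E_j$. This turns any feasible $\I$ into a cover of size at most $|\I|$.

An algorithm with ratio $(1-\varepsilon)\ln n$ would thus produce a cover of size at most $(1-\varepsilon)(\tau+1)\ln n$. For $\tau\geq4/\varepsilon$ and large $N$, this is at most $(1-\varepsilon/2)\tau\ln N$. Smaller optima are found by exhaustive search. Fact~\ref{fact:sc} completes the proof. \done

\subsection{Linear Inapproximability}

\begin{proposition}\label{prop:lin}
Let $g$ be any one of $\MAJ$, $\MUX$ and $\TOF$. For BNs whose update functions are minors of $g$, it is PSPACE-hard to distinguish $\opt\leq17$ from $\opt\geq n/13$.
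\end{proposition}

We use networks whose SVs are divided into \emph{start nodes} and \emph{blocks}. A start node is updated to a constant or copies another SV. The update functions of a block form a bijection from equally many SVs, its inputs. No SV is an input of two blocks, and an SV that is an input of no block is an \emph{end node}. Inverting the blocks gives the following property.
\begin{itemize}
\item[($*$)] $X(k)$ is determined by $X(k+1)$ and the values of the end nodes at time $k$.
\end{itemize}
A block that copies one SV is a \emph{delay}.

The first claim provides a controlled swap, that is, a Fredkin gate~\cite{ft}. Non-affine reversible gates are known to generate this gate with auxiliary bits~\cite{ags}. We need explicit layers in which each coordinate is a single minor of $g$.

\begin{claim}\label{cl:switch}
There are three bijections of $S^4=\{(a,c,x,y)\}$, all of whose coordinates are minors of $g$, such that each fixes every point $(0,0,x,y)$, and their composition maps $(0,1,x,y)$ to $(0,1,y,x)$.
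\end{claim}

{\sl Proof.} Coordinates not mentioned are copied. For $\MUX$, replace $(x,y)$ by $(\MUX(c,x,y),\MUX(c,y,x))$ and then apply the identity twice. For $\TOF$, apply in turn $y\gets y\oplus cx$, $x\gets x\oplus cy$ and $y\gets y\oplus cx$. For $\MAJ$, the map sending $(a,c,x)$ to
\[
\bigl(\MAJ(a,c,\bar x),\ \MAJ(a,c,x),\ \MAJ(\bar a,c,x)\bigr)
\]
exchanges $010$ and $101$ and fixes the other six points. Apply it to $(a,c,x)$, then to $(a,c,y)$, then to $(a,c,x)$. The points $00xy$ and $0111$ never move, and
\begin{gather*}
0100\to1010\to1010\to0100,\\
0101\to1011\to0110\to0110,\\
0110\to0110\to1011\to0101.
\end{gather*}
This proves the claim. \done

We call these three blocks, connected in series, a \emph{switch}. It has $12$ SVs. A \emph{two-sided} trajectory is one defined for all $k\in\mathbb Z$.

\begin{claim}\label{cl:filter}
Given a formula $\varphi(z_1,\dots,z_s)$ of depth $d$, one can build, in time polynomial in $s$ and $4^d$, an acyclic network of start nodes, switches and delays with the following properties. One start node copies an external signal $b$, and the others are constant. There are seven end nodes. For some $\Delta\geq2s$, one end node $o$ satisfies
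\[
o(k+\Delta)=\varphi(b(k+1),\dots,b(k+s))
\]
for all large $k$ on every trajectory, and for all $k$ on two-sided trajectories.
\end{claim}

{\sl Proof.} Use seven wires. The wire $a$ starts from the constant $0$, the wire $c$ from $b$, and five data wires from the constants $1,0,0,0,0$. Write each instruction of Fact~\ref{fact:bar} as at most four transpositions, performed only if $z_i=1$, followed by a fixed permutation. A fixed permutation just renames the data wires. For a conditional transposition, use a switch on $a$, $c$ and two data wires, with three delays on each of the other data wires.

Suppose that, at the inputs of this switch, the data wires have accumulated a delay $\delta$ and the wire $c$ carries $b$ with delay $\gamma$. The data that left the start nodes at time $k$ meet the control value $b(k+\delta-\gamma)$. By inserting $O(s)$ delays, either on $c$ or on all data wires, we arrange that $\delta-\gamma=i$.

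Once the initial contents have left the network, the data therefore undergo the required product of permutations. Let $o$ end the wire to which the $5$-cycle sends the first data wire. Further delays ensure that $\Delta\geq2s$. \done

{\sl Proof of Prop.~\ref{prop:lin}.} Let $F$ be as in Fact~\ref{fact:mortal}. The BN has three parts.

{\sl Part 1: a loop that iterates $F$.} In a binary sequence $b$, call position $t$ a \emph{head} if $b(t)=1$ and the preceding $r$ symbols are $0$. Its \emph{content} is $(b(t+1),\dots,b(t+r))$. Distinct heads are more than $r$ apart. Define a sequence $Gb$ by writing the word $1F(y)$ on $[t,t+r]$ for every head $t$ with content $y\ne0$, and writing $0$ elsewhere.

The bit $(Gb)(k)$ is computed from $b(k-2r),\dots,b(k+r)$ by a formula of depth $O(\log r)$. Apply Claim~\ref{cl:filter} to this formula, with $s=3r+1$, and close the loop by taking $b$ to be $o$. With $D:=\Delta-2r-1\geq4r+1$, we obtain
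\begin{equation}\label{eq:loop}
b(k+D)=(Gb)(k)
\end{equation}
for all large $k$.

{\sl Part 2: a detector.} Apply Claim~\ref{cl:filter} again, to the same signal $b$ and the formula $\bar z_1\wedge\dots\wedge\bar z_D$, written with depth $O(\log D)$. Call the output $o'$.

{\sl Part 3: a register.} Connect $M$ switches in series along the wires $a,c,x$, which start from $0,o',0$. In each switch, use the $y$-node of its last block as the $y$-input of its first block. Let $M$ be the number of SVs outside these $M$ switches, so that $n=13M$.

The construction takes polynomial time, and the BN has $7+7+3=17$ end nodes.

{\sl Suppose that $F$ is mortal.} Consider any trajectory, and a head at a late position $t+D$. By~\eqref{eq:loop}, $t$ is a head of $Gb$. Every word written into $Gb$ begins with $1$ and has length $r+1$, so $t$ must be the first position of such a word. Thus $t$ is a head of $b$ with some content $y\ne0$, and the content at $t+D$ is $F(y)$. Since $F^{2^r}\equiv0$, this backward step cannot be repeated more than $2^r$ times. So $b$ has finitely many heads, and by~\eqref{eq:loop} it is eventually $0$.

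Parts 1 and 2 are acyclic once $b$ is given. They therefore settle in a state that does not depend on the initial state, with $o'=1$. If a switch of Part 3 eventually receives $(a,c,x)=(0,1,0)$, then its $y$-input is eventually $0$, and it eventually passes on $(0,1,0)$. By induction along the register, all trajectories of the BN reach the same fixed point. There are finitely many of them, so they agree at some common time. Applying ($*$) backwards from that time shows that the end nodes make the BN observable. Hence $\opt\leq17$.

{\sl Suppose that $F$ is not mortal.} Let $(y_j)_{j\in\mathbb Z}$ be a periodic orbit avoiding $0$. Let $b$ carry the word $1y_j$ on $[jD,jD+r]$ for each $j$, and $0$ elsewhere. Its heads are the multiples of $D$, so it satisfies~\eqref{eq:loop} for all $k\in\mathbb Z$. Feeding $b$ into the two acyclic networks gives two-sided trajectories with $o=b$ and $o'\equiv0$. Together with the zero state of Part 3, they form a trajectory of the BN.

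Flip a $y$-node of one switch of the register at time $0$. Since $a=c=0$ throughout, Claim~\ref{cl:switch} shows that the change circulates among the three $y$-nodes of that switch and affects nothing else. Each of the $M$ switches therefore needs its own sensor, and $\opt\geq n/13$. \done

\subsection{Lower Bounds for Canalizing Networks}

\begin{proposition}\label{prop:low}
Parts (b) and (c) of Thm.~\ref{thm:can} hold for BNs. Moreover, every constant ratio below $2$ is PSPACE-hard for BNs whose update functions are minors of $x\wedge y$, and likewise for $x\vee y$.
\end{proposition}

{\sl Proof.} We build a module in which one sensor reads many stored bits, provided that a controller permits it.

{\sl Step 1: two branching rules.} A rule consists of a function $g$ of variables $x=(x_1,\dots,x_d)$ and selector bits $s$, together with conjunctions of literals $C_1,\dots,C_d$, where $C_j$ does not involve $x_j$. We need the following property.
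\begin{itemize}
\item[($**$)] If $x'$ is obtained from $x$ by raising to $1$ some coordinates $j$ with $C_j(x,s)=1$, then $x$ is determined by $x'$, $s$ and $g(x,s)$.
\end{itemize}

In the \emph{selector rule}, $d=2^\kappa$, the $\kappa$ bits of $s$ encode an index in $[1,d]$, $g=x_s$, and $C_j$ states that $s=j$. Property ($**$) is immediate.

The \emph{list rule} has no selectors. Put $x_{d+1}:=1$ and let $\iota(x)$ be the first index with $x_\iota=1$. Take $g=\iota(x)\bmod2$, which is nested canalizing, and
\[
C_j=\bar x_1\wedge\dots\wedge\bar x_{j-1}\wedge x_{j+1}.
\]
Only coordinate $\iota(x)-1$ can change, and a change lowers $\iota$ by one. Comparing the parity of $\iota(x')$ with $g(x)$ proves ($**$).

{\sl Step 2: the module.} Take a fixed rooted tree with $\lambda$ leaves and a variable $x_v$ at each vertex. At each inner vertex $v$, apply a rule with function $g_v$ to the variables of its children. Each level has its own selector bits. At each leaf put $g_v=w_v$, where $w_v$ is an SV with $w_v(k+1)=w_v(k)$. The root variable, the selectors and one more bit $c$ are external \emph{signals}. Put $E_{\rm root}=c$ and, for the $j$th child $u$ of $v$, put $E_u=E_v\wedge\bar x_v\wedge C_j$. Define
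\[
\varphi_v:=x_v\vee(E_v\wedge g_v).
\]
These functions are canalizing, and nested canalizing under the list rule. List the vertices as $v_0,\dots,v_L$, starting with the root. Add an SV $z$, and set
\[
x_{v_{i+1}}(k+1)=\varphi_{v_i}(k)\ \ (i<L),\qquad z(k+1)=\varphi_{v_L}(k).
\]
When $c=0$ this is a shift register, fed by the root signal and ending in $z$.

The signals and the values of all $\varphi_v$ determine all $x_v$. To see this, work down from the root and suppose that $x_v$ and $E_v$ are known. If $E_v\wedge\bar x_v=0$, then each child $u$ has $E_u=0$ and $x_u=\varphi_u$. Otherwise $g_v=\varphi_v$ is known, and ($**$) recovers the children's variables and hence their $E_u$. It follows that the state of the module at time $k$ is determined by its next state, the signals and $z(k)$.

Next we construct a finite signal word $\omega$. For each leaf $v$, the function $E_v\wedge\bar x_v$ is a conjunction of literals of distinct variables. With $c=0$, load the register with values that satisfy it. Then set the signals, including $c=1$, so that it holds for one step. This writes $w_v$ into the register. Now shift for $L+1$ steps with $c=0$, so that this bit passes through $z$. After doing this for every leaf, the values of $z$ have revealed all $w_v$, and the contents of the register are known. Working backwards, we see that the signals and $z$ determine the initial state of the module whenever $\omega$ occurs in the signal sequence.

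{\sl Step 3: the controller.} Let $F$ be as in Fact~\ref{fact:mortal}, and pad $\omega$ to a length that is a power of two. The controller has a word $y$ with $y(k+1)=F(y(k))$, a counter modulo $|\omega|$, and SVs for the signals. If $y=0$, the signals are updated to the letter of $\omega$ indexed by the counter. Otherwise they are updated to zero. Attach $M$ copies of the module to this controller. If $F$ is mortal, every trajectory emits $\omega$, so measuring the controller and the $M$ copies of $z$ gives observability. If $F$ is not mortal, the controller has a periodic orbit with $c\equiv0$.

It remains to give the controller admissible update functions. Compute its update by a layered circuit of polynomial size and some depth $D$, whose gates are minors of $x\wedge y$. Make each gate an SV, the last layer being the original controller SVs. Let $n_0$ be the number of these SVs, which does not depend on $M$. Follow each module update by $D-1$ delays. The original SVs now obey the original equations with $k+1$ replaced by $k+D$.

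If $F$ is mortal, measure the $n_0$ controller SVs and the copies of $z$. Treating each residue of $k$ modulo $D$ separately, we recover the original SVs at times $0,\dots,D-1$. These values include the initial contents of the delay chains. Thus $\opt\leq n_0+M$.

If $F$ is not mortal, take a point of the controller's periodic orbit and initialize all layers with the values that the circuit computes from it. Then $c\equiv0$, so the loop of each $w_v$ affects no other SV and needs its own sensor. Each $z$ has no outgoing arc and also needs a sensor. Thus $\opt\geq(\lambda+1)M$. Taking $M$ to be a large multiple of $n_0$ shows that every constant ratio below $\lambda+1$ is PSPACE-hard.

{\sl Step 4: the trees.} For (b), use the selector rule on a complete tree of height $\eta$. Each level adds $\kappa+1$ literals to $E_v$, so all in-degrees are at most $\eta(\kappa+1)+2^\kappa+1$. Choose
\[
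\kappa=\lfloor\tfrac12\log_2K\rfloor,\qquad
\eta=\lfloor(K-1-2^\kappa)/(\kappa+1)\rfloor.
\]
Then $\lambda=2^{\kappa\eta}=2^{K-O(K/\log K)}$.

For (c), use the list rule. Give a vertex $v$ the budget $d=K-2-|E_v|$, where $|E_v|$ is the number of literals in $E_v$. Make $v$ a leaf if $d\leq1$, and otherwise give it $d$ children. All in-degrees are then at most $K$. Child $j<d$ has budget $d-1-j$, and child $d$ has budget $0$. The leaf counts therefore satisfy $\lambda_0=\lambda_1=1$ and $\lambda_d=1+\sum_{i=0}^{d-2}\lambda_i$, so $\lambda_d=\Phi_{d+1}$. The root has budget $K-3$.

For the last assertion, use the module $w(k+1)=w(k)$, $z(k+1)=c(k)\wedge w(k)$, for which $\lambda=1$. For $x\vee y$, use $\bar c\vee\bar w$ instead, and build the controller from OR and NOT. \done

\subsection{Proofs of the Theorems}\label{ssec:proofs}

Thm.~\ref{thm:can} follows from Props.~\ref{prop:upper} and~\ref{prop:low}.

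{\sl Proof of Thm.~\ref{thm:main}.} Minors of nested canalizing functions are nested canalizing, so these functions are tame. Hence the three cases are exclusive and exhaustive.

In case (A), Prop.~\ref{prop:upper} gives the ratio, and the disjoint-path observer of~\cite{wm18} applies. A nested canalizing gate that depends on two or more variables has $x\wedge y$ or $x\vee y$ as a minor, so Prop.~\ref{prop:low} gives the hardness.

In case (B), Prop.~\ref{prop:greedy} gives the algorithm and the observer. By Prop.~\ref{prop:tame}(b), some gate has $x\oplus y$ as a minor, so the networks of Prop.~\ref{prop:log} are $\Gamma$-BCNs.

Case (C) follows from Prop.~\ref{prop:lin}. \done

\subsection{A Biological Example}

The mammalian cell cycle model of Faur\'e et al.~\cite{faure} has nine SVs and one input. On this model Algorithm~1 selects eight SVs, which is optimal~\cite{wm18}. All nine update functions are canalizing, with at most six arguments. Thm.~\ref{thm:can}(a) therefore applies, although its worst-case constant says nothing at this size. Its content is that the ratio stays bounded for arbitrarily large networks with rules of this kind.

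The model also shows the role of the substitution convention. Its fifth update function can be written as
\[
\bar U\wedge\bar X_9\wedge\MAJ(\bar X_3,\bar X_4,X_5).
\]
Fixing $U=X_9=0$ leaves a majority gate, so a library containing this function falls under case (C). Networks that keep the canalizing arguments of such rules have a constant ratio by Thm.~\ref{thm:can}(a). Once these arguments may be replaced by constants, every ratio below $n/221$ becomes PSPACE-hard. Thm.~\ref{thm:main} does not classify families of networks in which constants or negations of arguments are forbidden.

\end{document}
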